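# A Winding Law for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times the trajectory of stochastic gradient descent turns around the minimizer of a convex objective. For step-sizes $\delta/n$, we prove that the angle swept in any planar projection, divided by $\frac12\log n$, converges to the law with characteristic function $e^{i\omega u}(\cosh u)^{-\nu}$. The constants $\omega$ and $\nu$ are explicit functions of the step-size, the Hessian and the noise covariance, and different projections are asymptotically independent. The diffusion limit of the algorithm does not predict this law: its own winding is asymptotically Cauchy. The constant $\nu$ also governs the best iterate in the plane, whose error is $n^{-\alpha}$ for a random exponent $\alpha$ with an explicit limit law on $(1/2,1)$. The loss need not be smooth, and the geometric median is covered.

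## 1 Introduction

### 1.1 Framework

Let $d\ge2$ and $\Phi(\theta)=\mathbb E[\phi(X,\theta)]$, $\theta\in\mathbb R^d$, where the loss $\phi$ is integrable and convex in $\theta$. Let $g(X,\theta)$ be a jointly measurable choice of subgradient of $\phi(X,\cdot)$ at $\theta$, so that $G(\theta)=\mathbb E[g(X,\theta)]$ is a subgradient of $\Phi$. Given a fixed $\theta_0$ and independent copies $X_1,X_2,\dots$ of $X$, stochastic gradient descent (SGD) is the recursion
$$\theta_n=\theta_{n-1}-\frac\delta n\,g(X_n,\theta_{n-1}),\qquad n\ge1.\tag{1}$$

Let $\theta^*$ be the minimizer of $\Phi$, $H=\nabla^2\Phi(\theta^*)$, and $\Gamma$ the covariance matrix of $g(X,\theta^*)$. For $\delta$ large enough, Flamand and Brunel [12] show that the paths $t\mapsto\lfloor nt\rfloor n^{-1/2}(\theta_{\lfloor nt\rfloor}-\theta^*)$, linearly interpolated, converge to
$$Y_t=\delta\int_0^t(s/t)^{\delta H-I}\,\Gamma^{1/2}\,dB_s,\tag{2}$$
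where $B$ is a Brownian motion. Their Figure 1 shows a planar trajectory fluctuating around $\theta^*$. We want to count the turns of such a trajectory.

We call *projection* any $2\times d$ matrix $\Pi$ of rank two, and identify $\mathbb R^2$ with $\mathbb C$. A step from $z$ to $z+h$ is *degenerate* if the segment $[z,z+h]$ contains $0$. Let $\vartheta(z,h)$ be $0$ for a degenerate step, and the principal argument of $(z+h)/z$ otherwise. The winding angle of the projected trajectory is
$$\Theta_n^\Pi=\sum_{k=1}^{n-1}\vartheta\big(\Pi(\theta_k-\theta^*),\,\Pi(\theta_{k+1}-\theta_k)\big).$$

### 1.2 Contributions

We find the limit law of $\Theta_n^\Pi$, jointly over several projections and several time scales (Theorem 1). We allow every $\delta>1/(2\lambda_1)$, where $\lambda_1$ is the smallest eigenvalue of $H$. This is the range of the classical $\sqrt n$ central limit theorem.

The winding is not determined by the functional limit (2). Its fluctuations come from rare close approaches to $\theta^*$, at all distances between the typical error $k^{-1/2}$ and the step length $k^{-1}$, and $Y$ has a different winding law (Proposition 5). Our analysis of these distances also gives the limit law of the closest approach (Theorem 2).

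### 1.3 Related work

Asymptotic normality for (1) goes back to Chung [7] and Fabian [11]. Pelletier [17] proved an almost sure central limit theorem, of which we reprove a weak form under our assumptions. The functional limit (2) is obtained in [12] for $\delta>1/\lambda_1$. Gaussian limits for general walks with a drift proportional to position over time are given in [16]. These results concern the scale of the typical error.

Spitzer [20] proved that the winding of planar Brownian motion, divided by $\frac12\log t$, is asymptotically Cauchy. The isotropic Ornstein–Uhlenbeck process is treated in [2, 21]. If only the turns made outside a disc are counted, the Brownian limit becomes the hyperbolic secant law, with characteristic function $1/\cosh u$ [15, 18]. Le Gall and Yor [14] studied the joint windings of Brownian motion around lines in space, the closest continuous-time analogue of our joint statement.

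The closest result to Theorem 1 is due to Bélisle [1]. He proved the hyperbolic secant law for planar random walks with bounded, centered, i.i.d. steps, under a regularity condition. See [19, 3] for refinements for particular walks. A random walk corresponds to the case $\phi(x,\theta)=\|x-\theta\|^2/2$, $\delta=1$ of (1), in which $\nu=1$ and $\omega=0$. We know of no winding law for stochastic approximation outside this case.

It is known from diffusion models that SGD can carry a probability current [5], and that the current is tied to the non-commutation of $H$ and $\Gamma$ (see, e.g., [13]). The mean angular velocity of a planar linear diffusion is computed in the literature on Brownian gyrators [4]. Our constant $\omega$ is this effect, established here for the discrete algorithm together with its fluctuations.

The proof uses three classical ideas: the harmonic function $e^{iuy}\cosh(ux)$ behind the hyperbolic secant law, Lyapunov functions for occupation times, and a Choquet–Deny argument [6] to identify an invariant measure.

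## 2 Main results

We use the following assumptions.

**Assumption 1.** $\Phi$ has a unique minimizer $\theta^*$, it is $\mathcal C^2$ near $\theta^*$, and the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $H$ satisfy $\delta\lambda_1>1/2$.

**Assumption 2.** There are $L,\sigma>0$ such that $\|G(\theta)\|\le L\|\theta-\theta^*\|$ and $\mathbb E\|g(X,\theta)-G(\theta)\|^2\le\sigma^2$ for all $\theta$.

Under these two assumptions, $\theta_n\to\theta^*$ almost surely [12, Theorem 1]. This is the only use of Assumption 2.

**Assumption 3.** $\Gamma$ is invertible and, for some $p>2$, $\mathbb E\|g(X,\theta)\|^p$ is bounded near $\theta^*$.

**Assumption 4.** There is no $v\neq0$ such that $v^\top g(X,\theta^*)\in\mathbb Z$ almost surely.

The last assumption says that the support of the noise generates a dense subgroup of $\mathbb R^d$. The noise may be singular, or even finitely supported. The assumption holds for the geometric median of any law with a density.

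Let $A=\delta H-I/2$. The asymptotic covariance $\Sigma$ of $\sqrt n(\theta_n-\theta^*)$ is the solution of $A\Sigma+\Sigma A=\delta^2\Gamma$. For a projection $\Pi$, set
$$\nu_\Pi=\delta^2\sqrt{\frac{\det(\Pi\Gamma\Pi^\top)}{\det(\Pi\Sigma\Pi^\top)}},\qquad\omega_\Pi=\delta\,\frac{\big(\Pi(H\Sigma-\Sigma H)\Pi^\top\big)_{12}}{\sqrt{\det(\Pi\Sigma\Pi^\top)}}.$$

**Theorem 1.** *Under Assumptions 1–4, for every projection $\Pi$ and every $u\in\mathbb R$,*
$$\mathbb E\exp\Big(iu\,\frac{2\Theta_n^\Pi}{\log n}\Big)\xrightarrow[n\to\infty]{}\frac{e^{i\omega_\Pi u}}{(\cosh u)^{\nu_\Pi}}.$$
*More generally, let $\Pi_1,\dots,\Pi_J$ have pairwise distinct kernels, and constants $\nu_j,\omega_j$. The processes $(2\Theta^{\Pi_j}_{\lfloor n^t\rfloor}/\log n)_{0\le t\le1}$ converge jointly, in finite-dimensional distributions, to $J$ independent processes with independent increments. The increment of the $j$-th limit over $[a,b]$ has characteristic function*
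$$e^{i\omega_ju(b-a)}\Big(\frac{\cosh ua}{\cosh ub}\Big)^{\nu_j}.$$

**Remark 1.** The limit at $t=1$ is a shifted generalized hyperbolic secant law, with mean $\omega_\Pi$ and variance $\nu_\Pi$. If $H=\lambda I$, then $\omega_\Pi=0$ and $\nu_\Pi=2\delta\lambda-1$. For instance, take the geometric median of a planar vector with independent standard Laplace coordinates and $\delta=2$, the law and step-size of [12, Figure 1]. By symmetry $H=\lambda I$, with $2\lambda=\mathbb E\|X\|^{-1}=\sqrt2\log(1+\sqrt2)$. Hence $\nu=2\sqrt2\log(1+\sqrt2)-1\approx1.49$.

The proof requires some preparation. Assumptions 1–3 are in force throughout. We take $\theta^*=0$ and $p<3$, and define
$$\gamma=\frac{p-2}{p-1},\qquad\beta=\gamma\Big(\frac12-\frac1p\Big),\qquad\frac1q=\frac1p+\frac1{2-\beta}.$$
Then $0<\beta<1/12$, $2+2\beta<p$ and $q>1$.

*Localization.* Fix a small closed ball $\mathcal B$ of center $0$ and radius $\eta$. We require that $\Phi$ be $\mathcal C^2$ near $2\mathcal B$ and that, on $\mathcal B$, $\mathbb E\|g(X,\theta)\|^p$ be bounded and $\theta^\top G(\theta)\ge\lambda\|\theta\|^2$ for some $\lambda>1/(2\delta)$. Given $N\ge2$, modify (1) by replacing each iterate of index $k\ge N$ by its nearest point in $\mathcal B$. Since $\theta_n\to0$ almost surely, the probability that this changes the trajectory tends to $0$ as $N\to\infty$. It therefore suffices to treat the modified sequence for fixed $N$, and we keep the name $\theta_k$ for it.

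All indices $k$ below are at least $N$. Constants $C$ may depend on $N$, but not on $k$ or $n$. We write $\mathcal F_k=\sigma(X_1,\dots,X_k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, $\ell=\log n$, $\langle z\rangle=(1+|z|^2)^{1/2}$, and
$$W_k=k\theta_k,\qquad\xi_{k+1}=W_{k+1}-W_k,\qquad U_k=\sqrt k\,\theta_k,\qquad s_k=\|\theta_k\|+k^{-1/2}.$$

*Normalization.* Replacing $\Pi$ by $(\delta^2\Pi\Gamma\Pi^\top)^{-1/2}\Pi$ does not change $\nu_\Pi$ or $\omega_\Pi$. We thus assume $\delta^2\Pi\Gamma\Pi^\top=I_2$, and check the effect on the winding at the end of the proof. Dropping $\Pi$ from the notation, set
$$Z_k=\Pi W_k,\qquad\Lambda_k=\log\langle Z_k\rangle+i\Theta_k,\qquad\Delta_k=\Lambda_{k+1}-\Lambda_k.$$
Positive factors do not change angles, so $\operatorname{Im}\Delta_k=\vartheta(Z_k,\Pi\xi_{k+1})$. We split the drift of $\Lambda$ as
$$\mathbb E_k\Delta_k=D_k+\rho_k,\qquad D_k=\frac{\overline{Z_k}}{\langle Z_k\rangle^2}\,\mathbb E_k[\Pi\xi_{k+1}].$$
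The term $D_k$ comes from the mean step. The term $\rho_k$ matters only within a few steps of the origin.

The next three propositions are proved in Appendix B. The first collects the estimates.

**Proposition 1.** *Let $e_k=\langle Z_k\rangle^{-2-2\beta}+s_k^\gamma\langle Z_k\rangle^{-2}$.*

*(i) $|\rho_k|+|\mathbb E_k[\Delta_k^2]|+\mathbb E_k|\Delta_k|^3\le Ce_k$, and $|\Delta_k|\le C(1+\|\xi_{k+1}\|^\beta)$.*

*(ii) We have*
$$\sum_{k<n}\mathbb E\langle Z_k\rangle^{-2-\beta}\le C\ell,\qquad\sum_k\mathbb E\big[s_k^\gamma\langle Z_k\rangle^{-2}\big]<\infty,\qquad\sum_{k<n}\frac{\mathbb E|kD_k|^q}k\le C\ell.$$
*In particular, $\sum_{k<n}\mathbb E[e_k+|D_k|]\le C\ell$.*

*(iii) If $\Delta_k,\Delta'_k$ come from projections with distinct kernels, then $\sum_{k<n}\mathbb E|\Delta_k\Delta_k'|\le C\ell^{3/2}$.*

The second identifies the average of $D_k$.

**Proposition 2.** *$U_k$ converges in distribution to $\mathcal N(0,\Sigma)$, and*
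$$\frac1\ell\max_{m\le n}\Big|\sum_{k<m}\Big(D_k-\frac{1-\nu+i\omega}{2k}\Big)\Big|\xrightarrow[n\to\infty]{}0\quad\text{in }L^1.$$

Proposition 1 only bounds the sum of the $\operatorname{Im}\rho_k$ by $O(\ell)$, which is the order of the winding itself. The third proposition shows that these terms cancel, without any symmetry of the noise.

**Proposition 3.** *Let Assumption 4 hold and let $N\le a_n\le b_n\le n$. For each $n$, let $(w_k)_{a_n\le k\le b_n}$ be adapted and complex-valued, with $|w_k|\le C$ and $|w_{k+1}-w_k|\le C(1+\|\xi_{k+1}\|^\beta)/\ell$. Then*
$$\mathbb E\sum_{a_n\le k<b_n}w_k\operatorname{Im}\rho_k=o(\ell).$$
*Moreover, the expected number of degenerate steps before time $n$ is $o(\ell)$.*

Now fix $\Pi_1,\dots,\Pi_J$ as in Theorem 1, and mark the associated quantities with the index $j$. For $k\le n$, define $Q_k=(t_k,x_k,y_k)\in\mathbb R\times\mathbb R^J\times\mathbb R^J$ by
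$$t_k=\frac{\log k}\ell,\qquad x_k^j+iy_k^j=\frac{2\Lambda_k^j}\ell.$$
Since $\|W_k\|\le\eta k$, the pair $(t_k,x_k)$ stays in a fixed bounded set. Moreover, $\ell(x_k^j-t_k)=\log(k^{-1}+|\Pi_jU_k|^2)$ is a tight sequence by Proposition 2. Hence
$$\max_{k\le n}\mathbb E|x_k^j-t_k|\xrightarrow[n\to\infty]{}0.\tag{3}$$

Let $\mathcal H$ be the class of smooth complex functions $\Psi(t,x,y)$ that are harmonic in each pair $(x_j,y_j)$ and that are bounded, as is each of their derivatives, when $(t,x)$ is bounded. This class is stable under differentiation. Write
$$\nabla_j\Psi\cdot z=\partial_{x_j}\Psi\operatorname{Re}z+\partial_{y_j}\Psi\operatorname{Im}z,\qquad\mathcal L=\partial_t+\sum_j\big((1-\nu_j)\partial_{x_j}+\omega_j\partial_{y_j}\big).$$
Both of our theorems follow from the next formula.

**Proposition 4.** *Let $0\le a<b\le1$, $a_n=\max(N,\lfloor n^a\rfloor)$ and $b_n=\lfloor n^b\rfloor$. Let $\Psi\in\mathcal H$ satisfy $\mathcal L\Psi=0$ whenever $x_1=\dots=x_J=t\in[a,b]$. For each large $n$, let $\tau\in[a_n,b_n]$ be a stopping time, and let $\Xi$ be $\mathcal F_{a_n}$-measurable with $|\Xi|\le1$. Then*
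$$\mathbb E\big[\Xi\,(\Psi(Q_\tau)-\Psi(Q_{a_n}))\big]=\frac2\ell\sum_j\mathbb E\Big[\Xi\sum_{a_n\le k<\tau}\nabla_j\Psi(Q_k)\cdot\rho_k^j\Big]+o(1).\tag{4}$$

*Proof.* We first show that, for every $F\in\mathcal H$,
$$\mathbb E_kF(Q_{k+1})-F(Q_k)=\frac{\partial_tF(Q_k)}{k\ell}+\frac2\ell\sum_j\nabla_jF(Q_k)\cdot(D_k^j+\rho_k^j)+\mathcal R_k,\tag{5}$$
with $\sum_{k<n}\mathbb E|\mathcal R_k|=O(\ell^{-1/2})$.

Move $(x,y)$ first, and use Taylor's formula at order two. By harmonicity, the quadratic term in $(x_j,y_j)$ is
$$2\ell^{-2}\Big(\partial_{x_j}^2F\,\operatorname{Re}[(\Delta_k^j)^2]+\partial_{x_j}\partial_{y_j}F\,\operatorname{Im}[(\Delta_k^j)^2]\Big).$$
Its conditional expectation is $O(\ell^{-2}e_k^j)$. The terms mixing two indices $j\ne j'$ are $O(\ell^{-2}|\Delta_k^j\Delta_k^{j'}|)$, and the remainder is $O(\ell^{-3}\sum_j|\Delta_k^j|^3)$. Moving $t$ then adds $\partial_tF(Q_k)/(k\ell)$, up to an error $O\big(k^{-2}\ell^{-1}+k^{-1}\ell^{-2}\sum_j|\Delta^j_k|\big)$. Summing these bounds with Proposition 1 gives (5).

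Next we replace $D_k^j$ by its average. Let $S_m$ be the real or imaginary part of the sum in Proposition 2 for $\Pi_j$. Let $w_k=F(Q_k)$, with $F=\partial_{x_j}\Psi$ or $F=\partial_{y_j}\Psi$. We claim that
$$T_n:=\frac1\ell\sum_{a_n\le k<\tau}w_k(S_{k+1}-S_k)\longrightarrow0\quad\text{in }L^1.\tag{6}$$
By (5) and Proposition 1, $\sum_{k<n}\mathbb E|\mathbb E_kw_{k+1}-w_k|\le C$. Expanding $|w_{k+1}|^2-|w_k|^2$ and summing then gives $\sum_{k<n}\mathbb E|w_{k+1}-w_k|^2\le C$, because $w$ is bounded. Summation by parts yields
$$T_n=\frac{w_\tau S_\tau-w_{a_n}S_{a_n}}\ell-\sum_{a_n\le k<b_n}\frac{S_{k+1}\mathbf 1_{k<\tau}}\ell\,(w_{k+1}-w_k).$$
The first term tends to $0$ by Proposition 2. In the sum, the coefficient of $w_{k+1}-w_k$ is $\mathcal F_k$-measurable. Truncating these coefficients at a level $\varepsilon>0$ changes the sum only with vanishing probability. By Doob's decomposition of $w$ and the two bounds above, the truncated sum has $L^1$ norm at most $C\varepsilon$. So $T_n\to0$ in probability. Finally, $|T_n|\le C\ell^{-1}\sum_{k<n}k^{-1}(1+|kD_k^j|)$, which is bounded in $L^q$ by Jensen's inequality and Proposition 1(ii). This proves (6).

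Apply (5) to $\Psi$, multiply by $\Xi\mathbf 1_{k<\tau}$, sum over $k\ge a_n$ and take expectations. Using (6), we obtain (4) with the additional term
$$\mathbb E\Big[\Xi\sum_{a_n\le k<\tau}\frac{\mathcal L\Psi(Q_k)}{k\ell}\Big].$$
Uniformly in $a_n\le k\le b_n$, we have $|\mathcal L\Psi(Q_k)|\le C\sum_j|x_k^j-t_k|+o(1)$. This term therefore tends to $0$ by (3). ∎

*Proof of Theorem 1.* Fix $u\in\mathbb R^J$ and let
$$\Psi(t,x,y)=\prod_{j=1}^Je^{iu_j(y_j-\omega_jt)}\cosh(u_jx_j)\,(\cosh u_jt)^{\nu_j-1}.$$
Then $\Psi\in\mathcal H$, and
$$\mathcal L\Psi=\Psi\sum_j(1-\nu_j)\,u_j\,(\tanh u_jx_j-\tanh u_jt).$$
So Proposition 4 applies, and we take $\tau=b_n$. Let us show that the right side of (4) tends to $0$.

Since $\partial_{x_j}\Psi$ vanishes at $x_j=0$, we have $|\partial_{x_j}\Psi(Q_k)|\le Cx_k^j\le C\min(1,\ell^{-1}\langle Z_k^j\rangle^\beta)$. By Proposition 1,
$$\sum_{k<n}\mathbb E\big|\partial_{x_j}\Psi(Q_k)\rho_k^j\big|\le C\sum_{k<n}\mathbb E\big[\ell^{-1}\langle Z_k^j\rangle^{-2-\beta}+s_k^\gamma\langle Z_k^j\rangle^{-2}\big]\le C.$$
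This handles $\operatorname{Re}\rho_k^j$. For $\operatorname{Im}\rho_k^j$, use Proposition 3 with $w_k=\Xi\,\partial_{y_j}\Psi(Q_k)$. These weights are admissible by Proposition 1(i).

Set $\psi_t=\prod_je^{iu_j\omega_jt}(\cosh u_jt)^{-\nu_j}$. By (3), $\Psi(Q_{b_n})=e^{iu^\top y_{b_n}}/\psi_b+o(1)$ in $L^1$, and likewise at $a_n$. Replacing $\Xi$ by $\Xi e^{-iu^\top y_{a_n}}$, we get
$$\mathbb E\big[\Xi\,e^{iu^\top(y_{b_n}-y_{a_n})}\big]=\frac{\psi_b}{\psi_a}\,\mathbb E[\Xi]+o(1).$$
Apply this to successive time intervals, taking for $\Xi$ the product of the exponentials attached to the earlier intervals. Lévy's continuity theorem gives the result for normalized projections.

It remains to compare $\Pi$ with $M\Pi$, where $M$ is symmetric positive definite. The two projections have the same degenerate steps. The angle from $z$ to $Mz$ is a continuous function of $z\ne0$ with values in $(-\pi/2,\pi/2)$. So the two windings differ by at most $\pi$ on each run of non-degenerate steps. By Proposition 3, their total difference is $o(\ell)$ in $L^1$. ∎

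The two constants of Theorem 1 are linked. In the plane, they lie on a circle that does not depend on the noise, so a faster mean rotation comes with smaller fluctuations.

**Corollary 1.** *The limit in Theorem 1 is centered for every $\Pi$ if and only if $H\Gamma=\Gamma H$. If $d=2$, its mean $\omega$ and its variance $\nu$ satisfy*
$$\omega^2+\nu^2=(2\delta\lambda_1-1)(2\delta\lambda_2-1).$$

We next compare the algorithm with its diffusion limit. For the isotropic planar process, the following statement is [21, Theorem 3.3].

**Proposition 5.** *Let $\Theta_T^Y$ be the winding angle of $(\Pi Y_t)_{1\le t\le T}$ around $0$. As $T\to\infty$, $2\Theta^Y_T/\log T$ converges to the Cauchy law with characteristic function $e^{i\omega_\Pi u-\nu_\Pi|u|}$.*

The limit law for the diffusion thus has no mean, whereas the limit law for the algorithm has exponential tails.

Our last result describes the closest approach to the minimizer. We first measure distances up to the length of one step, setting
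$$E_n=\min_{1\le k\le n}\big(\|\Pi(\theta_k-\theta^*)\|+1/k\big).$$

**Theorem 2.** *Under Assumptions 1–3, for every projection $\Pi$ and every $\alpha\in(1/2,1)$,*
$$\mathbb P(E_n>n^{-\alpha})\xrightarrow[n\to\infty]{}\Big(2-\frac1\alpha\Big)^{\nu_\Pi}.$$
*Suppose in addition that, for each bounded set $K$, there are $C,c>0$ such that $\mathbb P(\|\Pi g(X,\theta)-z\|\le r)\le Cr^c$ for all $\theta\in K$, $z\in\mathbb R^2$ and $r>0$. Then the term $1/k$ can be removed from $E_n$.*

For $d=2$, the second statement concerns the error of the best iterate. It applies to the geometric median of Remark 1.

## 3 Conclusion

Two constants describe how SGD moves around its target in a planar projection. The constant $\omega$ is the mean rotation. The constant $\nu$ measures the frequency of close approaches, and it determines both the fluctuations of the winding and the exponent of the closest approach.

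Theorem 1 does not cover lattice noise, which arises for coordinatewise medians. The invariant measure in the proof of Proposition 3 is then no longer unique up to a constant. We also leave open the range $\delta\le1/(2\lambda_1)$ and the windings of Polyak–Ruppert averages.

## Appendix A. Intermediate lemmas

The first lemma shows that convexity provides the regularity of the noise that we need.

**Lemma 1.** *For $\theta\in\mathcal B$, $\mathbb E\|g(X,\theta)-g(X,0)\|\le C\|\theta\|$.*

*Proof.* The function $f(v)=\phi(X,v)-\phi(X,0)-v^\top g(X,0)$ is convex and nonnegative. On $2\mathcal B$, $\mathbb Ef(v)=\Phi(v)-\Phi(0)\le C\|v\|^2$. The vector $y=g(X,\theta)-g(X,0)$ is a subgradient of $f$ at $\theta$. Hence, for every unit vector $v$,
$$\|\theta\|\,|v^\top y|\le f(\theta+\|\theta\|v)+f(\theta-\|\theta\|v).$$
Take expectations and sum over an orthonormal basis. ∎

**Lemma 2.** *Let $\zeta_k=-\delta g(X_k,0)$. Then:*

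*(i) $\mathbb Es_k^p\le Ck^{-p/2}$;*

*(ii) $\mathbb E_k\|\xi_{k+1}\|^p\le C$ and $\mathbb E_k\|\xi_{k+1}-\zeta_{k+1}\|\le Cs_k$, so that $\|\mathbb E_k\xi_{k+1}\|\le Cs_k$;*

*(iii) $\mathbb E_k\|\xi_{k+1}-\zeta_{k+1}\|^2+\|\mathbb E_k[\xi_{k+1}\xi_{k+1}^\top]-\delta^2\Gamma\|\le Cs_k^\gamma$;*

*(iv) $\mathbb E\|\mathbb E_k\xi_{k+1}-(I-\delta H)\theta_k\|=o(k^{-1/2})$.*

*Proof.* Taking the nearest point in $\mathcal B$ does not increase the norm, and
$$\|v+h\|^p\le\|v\|^p+p\|v\|^{p-2}v^\top h+C(\|v\|^{p-2}\|h\|^2+\|h\|^p).$$
Hence $m_k=\mathbb E\|\theta_k\|^p$ satisfies
$$m_{k+1}\le\Big(1-\frac{p\delta\lambda}{k+1}\Big)m_k+Ck^{-2}\,\mathbb E\|\theta_k\|^{p-2}+Ck^{-p}.$$
Young's inequality gives $k^{-1}\|\theta_k\|^{p-2}\le\varepsilon\|\theta_k\|^p+C_\varepsilon k^{-p/2}$. So, for some $c>p/2$ and all large $k$, $m_{k+1}\le(1-c/k)m_k+Ck^{-1-p/2}$. Induction gives (i).

Write $g=g(X_{k+1},\theta_k)$. Then $\xi_{k+1}=\theta_k-\delta g+\pi_k$, where $\pi_k$ is the correction due to localization. We have $\|\pi_k\|\le\delta\|g\|$, and $\pi_k=0$ unless $\|\theta_k\|>\eta/2$ or $\delta\|g\|>k\eta/2$. Thus $\mathbb E_k\|\pi_k\|\le Cs_k^2$. With Lemma 1, this gives (ii). With (i) and $\|G(\theta)-H\theta\|\le\varepsilon\|\theta\|+C_\varepsilon\|\theta\|^2$, it gives (iv).

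Finally, let $R=\|\xi_{k+1}-\zeta_{k+1}\|$ and $R'=\|\xi_{k+1}\|+\|\zeta_{k+1}\|\ge R$. Each term in (iii) is at most $\mathbb E_k[RR']$. Since $(2-\gamma)/(1-\gamma)=p$, Hölder's inequality gives
$$\mathbb E_k[RR']\le\mathbb E_k[R^\gamma R'^{\,2-\gamma}]\le(\mathbb E_kR)^\gamma(\mathbb E_kR'^{\,p})^{1-\gamma}\le Cs_k^\gamma.\qquad∎$$

**Lemma 3.** *Let $P$ be an $r\times d$ matrix with $r\ge2$ and $\delta^2P\Gamma P^\top=I_r$, and let $V_k=PW_k$. Then*
$$\sum_{k<n}\frac1k\,\mathbb E\Big[\Big(\frac{ks_k}{\langle V_k\rangle}\Big)^q\Big]\le C\ell,\qquad\sum_k\mathbb E\big[s_k^\gamma\langle V_k\rangle^{-2}\big]<\infty,\qquad\sum_{k<n}\mathbb E\langle V_k\rangle^{-2-\beta}\le C\ell.$$
*If $r\ge3$, then also $\sum_{k<n}\mathbb E\langle V_k\rangle^{-2}\le C\ell$.*

*Proof.* For the first three bounds we may delete rows of $P$ and assume $r=2$. Consider the triples
$$(f,a,\kappa)=(\langle z\rangle^\beta,\ \beta,\ 2-\beta),\qquad(\log\langle z\rangle+\langle z\rangle^{-\beta},\ 0,\ 2+\beta),\qquad(\log\langle z\rangle,\ 0,\ 2),$$
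the first two for $r=2$ and the third for $r\ge3$. On $\mathbb R^r$,
$$\operatorname{Tr}\nabla^2\langle z\rangle^b=b\langle z\rangle^{b-4}\big(r+(r+b-2)|z|^2\big),\qquad\operatorname{Tr}\nabla^2\log\langle z\rangle=\langle z\rangle^{-4}\big(r+(r-2)|z|^2\big).$$
Since $\beta(2+\beta)\le2$, we get $\operatorname{Tr}\nabla^2f\ge\beta^2\langle z\rangle^{-\kappa}$ in each case. We also have $0\le f\le C\langle z\rangle^\beta$ and $\|\nabla^jf\|\le C\langle z\rangle^{a-j}$ for $j=1,2,3$. It follows that
$$\big|f(z+h)-f(z)-h^\top\nabla f(z)-\tfrac12h^\top\nabla^2f(z)h\big|\le C|h|^p\langle z\rangle^{\beta-p}.$$
Indeed, this is Taylor's formula if $|h|\le\langle z\rangle/2$, and otherwise each of the four terms satisfies the bound separately.

Take $z=V_k/R$ and $h=P\xi_{k+1}/R$, with $R\ge1$. By Lemma 2, with $C$ independent of $R$,
$$\mathbb E_kf(V_{k+1}/R)-f(z)\ge\frac{\beta^2}{2R^2}\langle z\rangle^{-\kappa}-\frac C{R^p}\langle z\rangle^{\beta-p}-Cs_k\langle z\rangle^{a-1}-Cs_k^\gamma\langle z\rangle^{a-2}.$$
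Since $p>2$ and $p-\beta\ge\kappa$, we can fix $R$ so that the second term is at most half of the first. Summing over $m\le k<n$ gives
$$\sum\mathbb E\langle V_k\rangle^{-\kappa}\le C\,\mathbb Ef(V_n/R)+C\sum\mathbb E\big[s_k\langle V_k\rangle^{a-1}+s_k^\gamma\langle V_k\rangle^{a-2}\big].\tag{7}$$

Use the first triple with $n=2m$. By Young's inequality, the bracket in (7) is at most $\varepsilon\langle V_k\rangle^{\beta-2}+C_\varepsilon s_k^{2-\beta}$. With $\varepsilon$ small, Lemma 2(i) gives
$$\sum_{m\le k<2m}\mathbb E\langle V_k\rangle^{\beta-2}\le Cm^{\beta/2},\qquad\sum_{m\le k<2m}\mathbb Es_k^p\le Cm^{1-p/2}.$$
On the same block, Hölder's inequality now yields
$$\sum\mathbb E\big[(s_k/\langle V_k\rangle)^q\big]\le C(m^{1-p/2})^{q/p}(m^{\beta/2})^{q/(2-\beta)}=Cm^{1-q},$$
$$\sum\mathbb E\big[s_k^\gamma\langle V_k\rangle^{-2}\big]\le C(m^{1-p/2})^{\gamma/p}(m^{\beta/2})^{1-\gamma/p}\le Cm^{-\beta/2}.$$
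Summing over dyadic blocks proves the first two bounds, for every $r\ge2$.

For the second and third triples, take $m=N$ in (7). The sum on the right is $O(\ell)$ by the first two bounds, and $f(V_n/R)\le C\ell$ because $|V_n|\le Cn$. This proves the last two bounds. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Write $z=Z_k$, $h=\Pi\xi_{k+1}$, $v=h\bar z/\langle z\rangle^2$ and $\kappa=(1+|h|)/\langle z\rangle$. Since $\langle\cdot\rangle$ is $1$-Lipschitz and at least $1$, we have $|\Delta_k|\le\pi+\log(1+|h|)$. This gives the second bound in (i). We claim that
$$|\Delta_k-v+v^2/2|+|\Delta_k^2-v^2|+|\Delta_k|^3\le C(1+|h|)^p\langle z\rangle^{-2-2\beta}.\tag{8}$$

If $\kappa\ge1/4$, the left side is at most
$$C\kappa^2+C(1+\log(1+|h|))^3\le C\kappa^{2+2\beta}(1+|h|)^{p-2-2\beta},$$
as required. If $\kappa<1/4$, then $|z|\ge\langle z\rangle/2$ and $|h|\le|z|/2$. With $f(z)=\frac12\log(1+|z|^{-2})$,
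$$\Delta_k=\operatorname{Log}(1+h/z)+f(z+h)-f(z).$$
Both $f(z+h)-f(z)$ and $h/z-v$ are $O(|h||z|^{-3})=O(\kappa^3)$. The left side of (8) is then $O(\kappa^3)$, hence $O(\kappa^{2+2\beta})$. This proves (8).

The vector $\Pi\zeta_{k+1}$ is centered with identity covariance, so its complex square has mean zero. Lemma 2(iii) thus gives $|\mathbb E_k[v^2]|\le Cs_k^\gamma\langle z\rangle^{-2}$. Since $\mathbb E_kv=D_k$, taking conditional expectations in (8) proves (i). It also gives
$$\sigma_k:=(\mathbb E_k|\Delta_k|^2)^{1/2}\le C/\langle Z_k\rangle.$$
Statement (ii) follows from Lemma 3, as $|D_k|\le Cs_k/\langle Z_k\rangle$.

For (iii), let $r_k=\log\langle Z_k\rangle$, which lies in $[0,C\ell]$ for $k\le n$. We have
$$|\Delta_k|^2=2(r_{k+1}^2-r_k^2)-4r_k\operatorname{Re}\Delta_k-\operatorname{Re}[\Delta_k^2].$$
By (i) and (ii), it follows that $\sum_{k<n}\mathbb E\sigma_k^2\le C\ell^2$. The same holds for the quantity $\sigma'_k$ attached to the second projection.

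The rows of the two projections span a space of dimension $r\ge3$. Choose $P$ as in Lemma 3 with this row space. Then $\langle V_k\rangle\le C\max(\langle Z_k\rangle,\langle Z'_k\rangle)$, so $\min(\sigma_k,\sigma'_k)\le C/\langle V_k\rangle$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\sum_{k<n}\mathbb E|\Delta_k\Delta'_k|\le\sum_{k<n}\mathbb E[\sigma_k\sigma_k']\le C\Big(\sum_{k<n}\mathbb E\langle V_k\rangle^{-2}\Big)^{1/2}\Big(\sum_{k<n}\mathbb E[\sigma_k^2+\sigma_k'^2]\Big)^{1/2}\le C\ell^{3/2}.\qquad∎$$

### B.2 Proof of Proposition 2

Let $U\sim\mathcal N(0,\Sigma)$.

*Step 1: bounded functions.* Fix $K>1$. Let $m=\lceil n/K\rceil$ and $M_k=n^{-1/2}(k/n)^{\delta H-I}$. For $m\le k<n$,
$$M_{k+1}W_{k+1}-M_kW_k=M_{k+1}\big(\xi_{k+1}-(I-\delta H)\theta_k\big)+O(n^{-3/2}).$$
Sum over $k$. Apply Lemma 2(iii) to the martingale differences $\xi_{k+1}-\zeta_{k+1}-\mathbb E_k\xi_{k+1}$, and Lemma 2(iv) to the drift. We obtain
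$$U_n=(m/n)^AU_m+\sum_{m<k\le n}M_k\zeta_k+o(1)\quad\text{in }L^1.$$
The first term has $L^1$ norm at most $CK^{1/2-\delta\lambda_1}+o(1)$. The sum is independent of $\mathcal F_m$. By Lindeberg's theorem it is asymptotically centered Gaussian, with covariance $\delta^2\int_{1/K}^1s^A\Gamma s^A\,ds/s$, and this matrix tends to $\Sigma$ as $K\to\infty$.

Let $f$ be bounded and Lipschitz, and put $f_k=f(U_k)-\mathbb Ef(U)$. We have shown that
$$\varepsilon(K):=\limsup_n\mathbb E\big|\mathbb E_{\lceil n/K\rceil}f_n\big|\xrightarrow[K\to\infty]{}0.$$
In particular, $U_n\to U$ in distribution. Now expand $\mathbb E|\ell^{-1}\sum_{k<n}f_k/k|^2$. The pairs of indices with ratio in $[1/K,K]$ contribute $o(1)$, and the others at most $C\varepsilon(K)+o(1)$. Hence
$$\frac1\ell\sum_{k<n}\frac{f(U_k)}k\longrightarrow\mathbb Ef(U)\quad\text{in }L^2.\tag{9}$$

*Step 2: the singular drift.* Let $\varphi(v)=\Pi(I-\delta H)v/\Pi v$, a quotient of complex numbers. The variable $\varphi(U)$ is integrable, and
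$$kD_k=\frac{\overline{\Pi U_k}\,\sqrt k\,\mathbb E_k[\Pi\xi_{k+1}]}{k^{-1}+|\Pi U_k|^2}.$$
Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, with compact support disjoint from $\ker\Pi$. By Lemma 2(iv), $\mathbb E[\chi(U_k)|kD_k-\varphi(U_k)|]\to0$. So (9) gives $\ell^{-1}\sum_{k<n}\chi(U_k)D_k\to\mathbb E[\chi(U)\varphi(U)]$ in $L^1$. By Hölder's inequality and Proposition 1(ii),
$$\limsup_n\frac1\ell\sum_{k<n}\mathbb E\big[(1-\chi(U_k))|D_k|\big]\le C\big(\mathbb E[1-\chi(U)]\big)^{1-1/q}.$$
Letting $\chi$ increase to $1$ off $\ker\Pi$, we get $\ell^{-1}\sum_{k<n}D_k\to\mathbb E\varphi(U)$ in $L^1$.

To obtain the maximum over $m$, apply this at the times $\lfloor n^{j/K}\rfloor$, $1\le j\le K$, with $K$ an integer. By Hölder's inequality, the centered sum divided by $\ell$ varies on each of the $K$ resulting intervals by at most
$$C\big(K^{-1}+o(1)\big)^{1-1/q}\Big(\frac1\ell\sum_{k<n}\frac{1+|kD_k|^q}k\Big)^{1/q}.$$
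Take expectations, then let $n\to\infty$ and $K\to\infty$.

*Step 3: the constant.* Let $z=\Pi U$ and $S=\Pi\Sigma\Pi^\top$, so that $\nu=(\det S)^{-1/2}$. We have $\mathbb E[\Pi AU\mid z]=\Pi A\Sigma\Pi^\top S^{-1}z$ and
$$2A\Sigma=\delta^2\Gamma+\delta(H\Sigma-\Sigma H).\tag{10}$$
Hence $\Pi A\Sigma\Pi^\top$ acts on $\mathbb C$ as multiplication by $(1-i\omega/\nu)/2$.

Let $v_\alpha=(\cos\alpha,\sin\alpha)^\top$ and $b(\alpha)=v_\alpha^\top S^{-1}v_\alpha$. The argument $\alpha$ of $z$ has density $\nu/(2\pi b(\alpha))$, and $(S^{-1}z)/z=b(\alpha)+ib'(\alpha)/2$. Thus $\mathbb E[(S^{-1}z)/z]=\nu$. Since $I-\delta H=I/2-A$,
$$\mathbb E\varphi(U)=\frac12-\frac{1-i\omega/\nu}2\,\nu=\frac{1-\nu+i\omega}2.\qquad∎$$

### B.3 Proof of Proposition 3

By taking real and imaginary parts and adding constants, we may assume $w_k\ge0$. Define a measure on pairs $(z,h)\in\mathbb C^2$ by
$$\mu_n(F)=\frac1\ell\,\mathbb E\sum_{a_n\le k<b_n}w_kF(Z_k,\Pi\xi_{k+1}).$$
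By Proposition 1(ii), its first marginal is bounded on each compact set, uniformly in $n$. It suffices to work along a subsequence on which this marginal converges vaguely to a Radon measure $m$.

Let $\zeta=\Pi\zeta_1$. If $F$ is bounded, Lipschitz, and zero for large $|z|$, then
$$\mu_n(F)\longrightarrow\int\mathbb EF(z,\zeta)\,m(dz).\tag{11}$$
Indeed, by Lemma 2(ii), replacing $\xi_{k+1}$ with $\zeta_{k+1}$ costs at most $C\ell^{-1}\sum_k\mathbb E[s_k\mathbf 1_{|Z_k|\le C}]$. This is $O(1/\ell)$ by Proposition 1(ii).

We show that $m$ is a multiple of Lebesgue measure. Let $f\ge0$ be Lipschitz with compact support. For large $|Z_k|$, $f(Z_{k+1})\neq0$ forces $|\Pi\xi_{k+1}|\ge|Z_k|/2$. So, by Markov's inequality,
$$\mathbb E_k\big[(1+\|\xi_{k+1}\|^\beta)f(Z_{k+1})\big]\le C\langle Z_k\rangle^{\beta-p}\le C\langle Z_k\rangle^{-2-\beta}.$$
Summation by parts and Proposition 1(ii) then give $\mathbb E\sum_kw_k(f(Z_{k+1})-f(Z_k))=O(1)$. Apply (11) to $F(z,h)=\chi(z)f(z+h)\le f(z+h)$, where $\chi$ is a cutoff, and let $\chi$ increase to $1$. We obtain
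$$\int\mathbb Ef(z+\zeta)\,m(dz)\le\int f\,dm.$$
This also holds for the translates of $f$. The continuous nonnegative function $\tilde f(x)=\int f(x+z)\,m(dz)$ therefore satisfies $\mathbb E\tilde f(x+\zeta)\le\tilde f(x)$.

By the Chung–Fuchs theorem [8], a centered planar random walk with finite variance almost surely visits infinitely often every open set that meets the closed group generated by the support of its steps. For steps distributed as $\zeta$, this group is $\mathbb R^2$. Indeed, every proper closed subgroup lies in a set $\{z:v^\top z\in\mathbb Z\}$ with $v\ne0$, which Assumption 4 excludes. Along this walk, $\tilde f$ is a nonnegative supermartingale, so it converges. Hence $\tilde f$ is constant. Thus $m$ is translation invariant, and $m(dz)=c\,dz$ for some $c\ge0$.

Fix $R>0$. The set $\mathcal D$ of degenerate pairs $(z,h)$ is closed and negligible for $dz\otimes\mathbb P(\zeta\in dh)$. The function $\vartheta$ is bounded, and continuous off $\mathcal D$. By (11) and the portmanteau theorem,
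$$\mu_n(\mathbf 1_{|z|\le R}\mathbf 1_{\mathcal D})\to0,\qquad\mu_n(\mathbf 1_{|z|\le R}\,\vartheta)\to c\,\mathbb E\int_{|z|\le R}\vartheta(z,\zeta)\,dz.\tag{12}$$
The last integral vanishes for every value of $\zeta$, since reflecting $z$ across a line containing $0$ and $\zeta$ changes the sign of $\vartheta(z,\zeta)$.

Now $\operatorname{Im}\rho_k=\mathbb E_k\vartheta(Z_k,\Pi\xi_{k+1})-\operatorname{Im}D_k$, and $|D_k|\le Cs_k$. By (12) and Proposition 1(ii), the terms with $|Z_k|\le R$ contribute $o(\ell)$ to $\mathbb E\sum_kw_k\operatorname{Im}\rho_k$. By Proposition 1, the other terms contribute at most $CR^{-\beta}\ell+C$ in absolute value. Letting $R\to\infty$ proves the first statement.

For the second, take $w_k=1$, $a_n=N$ and $b_n=n$. A degenerate step requires $|\Pi\xi_{k+1}|\ge|Z_k|$, which has conditional probability at most $C\langle Z_k\rangle^{-p}$. So the degenerate steps with $|Z_k|>R$ number at most $CR^{-\beta}\ell$ in expectation. The others are handled by (12). ∎

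### B.4 Proof of Corollary 1

Let $K=H\Sigma-\Sigma H$. Coordinate projections show that $\omega_\Pi=0$ for all $\Pi$ if and only if $K=0$. Since $A$ commutes with $H$, we have $AK+KA=\delta^2(H\Gamma-\Gamma H)$. The map $K\mapsto AK+KA$ is injective because $A$ is positive definite, which proves the first statement.

If $d=2$, then $\nu_\Pi$ and $\omega_\Pi^2$ do not depend on $\Pi$, and we take $\Pi=I$. The determinant of a $2\times2$ matrix is the sum of the determinants of its symmetric and antisymmetric parts. So (10) gives $\det(2A)\det\Sigma=(\nu^2+\omega^2)\det\Sigma$. ∎

### B.5 Proof of Proposition 5

We follow the hitting-time proofs of Spitzer's theorem [9, 15]. The process $Y$ solves $dY_t=t^{-1}(I-\delta H)Y_t\,dt+\delta\Gamma^{1/2}dB_t$. Moreover, $e^{-s/2}Y_{e^s}$ is a stationary ergodic Ornstein–Uhlenbeck process with marginal law $\mathcal N(0,\Sigma)$. By Girsanov's theorem, $\Pi Y$ almost surely avoids $0$ on $[1,\infty)$. Normalizing $\Pi$ thus changes the winding by at most $\pi$.

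Itô's formula gives
$$\log\Pi Y_t-\log\Pi Y_1=M_t+\int_1^t\varphi(Y_s)\,\frac{ds}s,$$
where $M$ is a conformal local martingale and $\varphi$ is the function of B.2, which is homogeneous of degree $0$. By the ergodic theorem, the integral is $\frac12(1-\nu+i\omega)\log t+o(\log t)$ almost surely. Therefore
$$\operatorname{Re}M_t=\frac\nu2\log t+\log\big|\Pi Y_t/\sqrt t\big|+o(\log t).$$
The law of the middle term does not depend on $t$, and its positive part is almost surely $o(\log t)$. Hence $2\sup_{t\le T}\operatorname{Re}M_t/\log T\to\nu$ in probability.

Write $2M_t/\log T=\tilde B(C_t)$, where $\tilde B$ is a planar Brownian motion and $C$ is a continuous time change. Let $\tau_x$ be the hitting time of $x$ by $\operatorname{Re}\tilde B$. For each small $\varepsilon>0$, we have $\tau_{\nu-\varepsilon}\le C_T\le\tau_{\nu+\varepsilon}$ with probability tending to $1$. The map $x\mapsto\tau_x$ is almost surely continuous at $\nu$. So $2\operatorname{Im}M_T/\log T$ converges in distribution to $\operatorname{Im}\tilde B(\tau_\nu)$, whose characteristic function is $e^{-\nu|u|}$. The integral term adds the shift $\omega$. ∎

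### B.6 Proof of Theorem 2

The claimed limit is continuous in $\alpha$, so constant factors in $E_n$ do not matter. We may thus localize and normalize as in Section 2, and replace $E_n$ by $\min_{N\le k\le n}\langle Z_k\rangle/k$. Take $J=1$.

Let $0<a<b\le1$, and let $h$ be affine with $0<h(t)<t$ on $[a,b]$. We claim that
$$\mathbb P\big(x_k>h(t_k)\text{ for all }a_n\le k\le b_n\big)\longrightarrow e^{-\nu I(b)},\qquad I(t)=\int_a^t\frac{ds}{s-h(s)}.\tag{13}$$
This is an analogue, for SGD and a moving barrier, of the logarithmic estimates for returns of planar random walks [10].

Choose $\Psi\in\mathcal H$ of the form $(x-h(t))c(t)$, with $c$ smooth and $c(t)=e^{\nu I(t)}/(t-h(t))$ near $[a,b]$. There, $c'/c=(\nu-1+h')/(t-h)$. So, at $x=t\in[a,b]$,
$$\mathcal L\Psi=(1-\nu-h')c+(t-h)c'=0.$$
Let $\tau$ be the first $k\in[a_n,b_n]$ with $x_k\le h(t_k)$, or $b_n$ if there is none. For some $\varepsilon>0$ and all large $n$, we have $\langle Z_k\rangle\ge n^\varepsilon$ when $a_n\le k<\tau$. By Proposition 1, the right side of (4) tends to $0$. Taking $\Xi=1$ and using (3), we get $\mathbb E\Psi(Q_\tau)\to1$.

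By (3), $\mathbb P(\tau=a_n)\to0$. Also $\max_{k<n}|\Delta_k|/\ell\to0$ in probability, because $\sum_{k<n}\mathbb E|\Delta_k|^3\le C\ell$. The overshoot of the barrier is therefore negligible. Thus $\Psi(Q_\tau)=o(1)$ in probability off the event in (13), while $\Psi(Q_\tau)=e^{\nu I(b)}+o(1)$ in probability on that event, by (3). Since $\Psi(Q_\tau)$ is bounded, (13) follows.

Now $\langle Z_k\rangle/k>n^{-\alpha}$ means $x_k>2t_k-2\alpha$. Fix a small $\varepsilon>0$ and consider three ranges of time.

- For $t_k<\alpha$, the inequality always holds, since $x_k\ge0$.
- On $[\alpha,\alpha+\varepsilon]$, it is implied by $x_k>2\varepsilon$. By (13), the latter holds throughout with limiting probability $\big(\frac{\alpha-2\varepsilon}{\alpha-\varepsilon}\big)^\nu$.
- On $[\alpha+\varepsilon,1]$, (13) with $h(t)=2t-2\alpha$ gives the limiting probability $\big(\frac{2\alpha-1}{\alpha-\varepsilon}\big)^\nu$.

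Letting $\varepsilon\to0$ proves the first statement.

Under the additional assumption, the original iterates satisfy $\Pi\theta_k\ne0$ almost surely for all $k\ge1$. So the indices $k\le N$ can be ignored. Let $Z'_{k+1}=Z_k+\Pi\theta_k-\delta\Pi g(X_{k+1},\theta_k)$, which equals $Z_{k+1}$ when the localization has no effect. For each $\varepsilon>0$ there is $c'>0$ such that
$$\mathbb P(|Z'_{k+1}|\le n^{-\varepsilon}\mid\mathcal F_k)\le C\min\big(n^{-c\varepsilon},\langle Z_k\rangle^{-p}\big)\le Cn^{-c'}\langle Z_k\rangle^{-2-\beta}.$$
By Proposition 1(ii), with probability tending to $1$, $|Z'_k|>n^{-\varepsilon}$ for all $N<k\le n$. If moreover the localization has no effect, then $\|\Pi\theta_k\|\ge\frac12n^{-\varepsilon}(\|\Pi\theta_k\|+1/k)$ for these $k$. Removing $1/k$ therefore changes $\log E_n/\log n$ by a quantity that tends to $0$ in probability. ∎
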